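# How Much Can Learning to Branch Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan, Dick, Sandholm, and Vitercik showed that a branching parameter learned from samples can be exponentially better than every point of a fixed parameter grid. We ask how much better it can be than an arbitrary exact solver that has no samples. For infeasible mixed integer programs with $n$ binary variables on which the learned rule builds at most $\kappa$ nodes, the answer is essentially $n^{\log_2\kappa}$.

If the solver sees the instance only through the LP relaxations of subproblems, then $n^{(1\pm o(1))\log_2\kappa}$ LP solves are necessary and sufficient, provided $\kappa\to\infty$ and $\log\kappa=n^{o(1)}$. For unrestricted solvers, we assume that learning with errors (LWE) is exponentially hard. We construct distributions, in which only the right-hand side varies, where one parameter of the standard linear scoring rule can be learned in polynomial time and gives trees with at most $n$ nodes. Every exact solver without samples needs time $n^{\Omega(\log n/(\log\log n)^2)}$ on most of these distributions, while $n^{O(\log n)}$ suffices. Under the same assumption, the task of finding a solution to a feasible program admits a much larger gap: $O(n)$ nodes with best-bound search against time $2^{\Omega(n/\log n)}$.

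## 1 Introduction

A solver that will face many instances from one source can be tuned on past instances. It can also ignore the past and spend more effort on each new instance, for example by looking ahead, restarting, or racing several configurations. Training data has computational value only to the extent that the first approach beats every version of the second.

We measure this value for variable selection in branch-and-bound (B&B). Balcan, Dick, Sandholm, and Vitercik [1] study the *linear scoring rule*, which has a single parameter $\mu\in[0,1]$. Their Theorem 3.1 gives, for any fixed grid of parameters, a distribution over infeasible mixed integer linear programs (MILPs) on which all grid points have exponential expected tree size and some other parameter has constant tree size. This rules out committing to one grid point, but it does not show that data is needed. The distribution has two instances, one easy for $\mu=0$ and one easy for $\mu=1$. Running these two settings side by side solves either instance in $O(1)$ nodes.

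We determine how far this impossibility result can be strengthened when the competitor is an arbitrary exact solver. In all of our lower bounds, the data-driven side is plain B&B with the linear rule. Only the number $\mu$ passes from training to testing, and it is learned in polynomial time by a procedure designed for the family of distributions at hand.

Our first lower bound is unconditional. It covers every solver that accesses the instance by solving LP relaxations with some binary variables fixed. If the learned rule builds at most $\kappa$ nodes, where $\kappa\to\infty$ and $\log\kappa=n^{o(1)}$, then such a solver may need $n^{(1-o(1))\log_2\kappa}$ LP solves to prove infeasibility. We match this, including the constant in the exponent, with a solver that uses no data and competes with every variable selection policy.

Our second lower bound lets the solver read the instance and use any method, including cutting planes and lattice reduction. Assuming that LWE is exponentially hard, we obtain nearly the same bound. The instances share one constraint matrix and one objective, and the parameter $\mu$ plays the role of a decryption key. A single instance hides the key, while polylogarithmically many instances reveal it.

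These two results concern proving bounds on the optimum. Our third result shows that the quasi-polynomial upper bound does not extend to finding solutions. Under the same assumption, the gap for that task is nearly exponential.

### 1.1 Related work

The sample complexity bounds of [1] have been generalized in [2, 3]. The earlier separations that we know of compare a tuned rule with a grid [1], or one branching policy with another [4]. Sharma [5] proves that several configuration problems are computationally hard, using scalar parameters that encode long sequences of decisions. We also use such an encoding, but in our setting learning is easy and solving without it is hard.

An upper bound of the form $n^{O(\log\kappa)}$ follows from the method of Ehrenfeucht and Haussler [6] and Beame and Pitassi [7], and should be regarded as known. Gläser and Pfetsch [8] connect this line of work to B&B and prove that small trees are hard to find. Hardness of finding a small tree does not bound the time of solvers that build no tree. Our addition to the upper bound is the sharp exponent. Its recursion has a shape borrowed from quasi-polynomial algorithms for parity games [9].

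The closest work to our LWE construction is that of Del Pia [10], whose integer programs are as hard as LWE but become easy for B&B after a suitable change of variables. In our construction the formulation stays fixed, the secret enters only through a learned parameter of a standard rule, and the lower bound nearly meets an upper bound. The underlying algebra is that of dual Regev encryption [11, 12]. Backdoors were introduced by Williams, Gomes, and Selman [13]. The use of cryptography to show that extra samples can save computation goes back to Decatur, Goldreich, and Ron [14].

## 2 Tree search

### 2.1 Mixed integer linear programs

A MILP $Q$ maximizes $c\cdot x$ over a rational polyhedron on which the objective is bounded above. It has $n$ binary variables, and the remaining variables are continuous. A *node* $\rho$ is a partial assignment to the binary variables, and $\breve c(\rho)$ is the value of its LP relaxation. We write $\mathrm{OPT}(Q)$ for the optimal value of $Q$. Infeasible problems have value $-\infty$.

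We use B&B as specified in Algorithm 1 of [1]. Each iteration selects an unfathomed leaf and a free binary variable, and creates the two children. A child is fathomed if its LP is infeasible, its LP solution is feasible for $Q$, or its LP value is at most that of the incumbent. The *best-bound* policy selects a leaf of largest LP value.

Every leaf of a finished tree has LP value at most $\mathrm{OPT}(Q)$. We let $\kappa(Q)$ be the smallest number of nodes in a finished tree, over all node and variable selection policies.

### 2.2 Variable selection

The *gain* of a child $\rho'$ of $\rho$ is $\breve c(\rho)-\breve c(\rho')$. Following [1], an infeasible child is given gain $B$, for some number $B>\|c\|_1$. If a variable's two children have gains $g^-$ and $g^+$, the linear rule gives it the score
$$\mu\min\{g^-,g^+\}+(1-\mu)\max\{g^-,g^+\}.$$
B&B branches on a free variable of highest score. None of our results depends on how ties are broken.

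## 3 Limits and guarantees for solving without data

### 3.1 Problem statement

A family of distributions over MILPs is *$\kappa$-learnable from $t(\delta)$ samples* if some polynomial-time algorithm has the following property. Given $t(\delta)$ samples from any member $\mathcal D$, with probability at least $1-\delta$ it returns a $\mu$ for which the linear rule builds at most $\kappa$ nodes on every instance in the support of $\mathcal D$. The learner and its competitors may both know the family, but neither is told the member.

An *exact solver* is a randomized algorithm that, whenever it halts on a MILP $Q$, outputs $\mathrm{OPT}(Q)$. If it is also given samples, it must be correct whatever they are. B&B with a learned parameter is an example.

An *LP-oracle solver* is an exact solver that is told $n$ and accesses $Q$ only by querying nodes. A query $\rho$ returns $\breve c(\rho)$ and, if the LP is feasible, the values of the binary variables in an optimal LP solution. The queries need not form a tree, so this model allows restarts, portfolios, and lookahead of any depth.

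Our bounds for unrestricted solvers need a hardness assumption. For a dimension $N$, let $q$ be the least prime that is at least $N^4$, and let $m=\lceil3N\log_2q\rceil$.

**Assumption 3.1 (Exponential LWE).** Let $a_0,\dots,a_m,s$ be independent and uniform in $\mathbb Z_q^N$. Let $e_0,\dots,e_m$ be independent integers with $\Pr[e_i=e]\propto\exp(-\pi e^2/N^2)$. There is a constant $c_0>0$ such that every randomized algorithm running in time $2^{c_0N}$ has advantage $o(1)$ in distinguishing $(a_i,\ a_i\cdot s+e_i \bmod q)_{i=0}^m$ from uniform.

This is Regev's problem [11] with a polynomial modulus. See [15] for the running times of the known attacks.

### 3.2 Impossibility results for arbitrary data-independent solvers

Full proofs for this subsection are in Appendix A. A set $S\subseteq[d]$ is a *backdoor* of a polytope $P\subseteq[0,1]^d$ if no point of $P$ has $x_i\in\{0,1\}$ for all $i\in S$. Lemma 3.5 below turns $P$ into a MILP on which a suitable $\mu$ makes B&B branch on any chosen backdoor. For the first two theorems, it therefore suffices to hide a small backdoor that samples reveal.

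**Theorem 3.2.** *Let $k\ge2$, $D=\lceil k\log_2d\rceil<d$, $n=d+1$, and $\kappa=2^{k+2}$. There is a family of distributions over infeasible MILPs, with $n$ binary variables and encoding length $\mathrm{poly}(n)$, such that:*

1. *Under any node selection policy, the family is $\kappa$-learnable from $\lceil k\ln(k/\delta)\rceil$ samples, using one query per sample.*
2. *For every LP-oracle solver without samples, there is a member on which it needs more than $\lfloor\frac12(d/D)^{k-1}\rfloor$ queries with probability at least $1/2$.*

*If $k\to\infty$ and $k=n^{o(1)}$, the bound in part 2 is $n^{(1-o(1))\log_2\kappa}$.*

*Proof sketch.* We plant a random backdoor of size $k$ and let each instance disclose one of its elements. We also make every set of more than $D$ variables a backdoor, so that large queries carry no information. A solver must then either guess a set of size at most $D$ that contains the planted backdoor, or cover the cube with very small subcubes. ∎

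**Theorem 3.3.** *Suppose Assumption 3.1 holds. Let $k=k(N)$ be a polynomial-time computable integer with $\log^2N\le k\le N$. For all large $N$, there are $n$ and $\kappa$ with*
$$\log n=\Theta\big((N/k)\log N\big),\qquad \log\kappa=\Theta(k\log N),$$
*and a family of distributions over infeasible MILPs, with $n$ binary variables and encoding length $\mathrm{poly}(n)$, such that:*

1. *Instances from the same distribution differ only in their right-hand sides.*
2. *Under any node selection policy, the family is $\kappa$-learnable from $O(N\log N+\log(1/\delta))$ samples.*
3. *For every exact solver, even one given $N$ samples, the following holds on all but an $o(1)$ fraction of the members. The solver halts within time*
$$2^{c_0N/2}=n^{\Omega\left(\log\kappa/(\log\log(n\kappa))^2\right)}$$
*with probability $o(1)$.*

*For a suitable $k=\Theta(\sqrt N)$, we have $\kappa\le n$ and the time bound is $n^{\Omega(\log n/(\log\log n)^2)}$.*

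*Proof sketch.* The MILP asks whether a vector is close to a lattice. A secret key determines an integer linear form that takes no integer value on the relaxation. We cut this form into $k$ pieces and introduce $O(\log N)$ binary variables for the value of each possible piece. The variables of the $k$ true pieces form a backdoor. Each sample gives one linear equation in the key. With only $N$ samples the instance looks uniformly random, and refuting a random instance breaks LWE. ∎

**Theorem 3.4.** *Suppose Assumption 3.1 holds. For all large $N$, there is a family of distributions over feasible MILPs, with $n=\Theta(N\log N)$ binary variables and encoding length $\mathrm{poly}(n)$, such that:*

1. *Under the best-bound policy, the family is $(4n+7)$-learnable from $O(n+\log(1/\delta))$ samples.*
2. *For every randomized algorithm without samples, the following holds on all but an $o(1)$ fraction of the members. The algorithm finds a feasible solution within time $2^{c_0N/2}=2^{\Omega(n/\log n)}$ with probability $o(1)$.*

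*Proof sketch.* Here the key itself is a feasible solution, and Lemma 3.6 lets $\mu$ lead B&B to it. ∎

We now state the two lemmas. Let $w_0=0$, let $w_i=4^{-i}$ for $i\in[d]$, and write $w(F)=\sum_{i\in F}w_i$. For $S\subseteq[d]$, define
$$I_S=\{\mu:\ 0\le 1-\mu-w(S)\le 4^{-d}/3\}\subseteq[2/3,1].$$
This interval contains $1-w(S)$, which is computable from $S$ in polynomial time.

**Lemma 3.5.** *Given $P=\{x\in[0,1]^d: Gx+H\xi\le g\text{ for some }\xi\}$, one can construct in polynomial time a MILP $Q(P)$ with binary variables $y_0,\dots,y_d$ such that:*

1. *A node $\rho$ is infeasible if and only if it fixes $y_0$ and no point of $P$ agrees with the values it gives to $y_1,\dots,y_d$. In particular, $Q(P)$ is feasible if and only if $P$ contains a binary point.*
2. *At a feasible node, the LP value does not depend on $P$, and every optimal solution sets all free binary variables to $1/2$. The root has LP value $0$.*
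3. *For every backdoor $S$ of $P$ and every $\mu\in I_S$, the linear rule builds fewer than $2^{|S|+2}$ nodes, under any node selection policy.*

**Lemma 3.6.** *Given $K=\{x\in\{0,1\}^{n_0}:Gx\le g\}$, one can construct in polynomial time a MILP $Q'(K)$ with $n=2n_0+2$ binary variables such that:*

1. *Every feasible solution of $Q'(K)$ has $(y_1,\dots,y_{n_0})\in K$.*
2. *If $x^*\in K$, then $Q'(K)$ is feasible. From $x^*$ one can compute in polynomial time a $\mu$ for which the linear rule with the best-bound policy builds at most $4n+7$ nodes.*

*Proof sketch for both lemmas.* We arrange that the LP value is quadratic in $w(F)$, where $F$ is the set of fixed variables. The linear rule then picks the variable whose weight is nearest to $1-\mu-w(F)$, so it reads off the base-4 digits of $1-\mu$. For example, if $1-\mu=\frac14+\frac1{64}$, it picks $y_1$ and then $y_3$. The constraints of $P$ or $K$ are inactive while $y_0$ is free, so they do not disturb this process. ∎

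### 3.3 A matching data-independent guarantee

We now show that no learned variable selection policy, however it is parameterized, can save much more than Theorems 3.2 and 3.3 exhibit when the task is to prove a bound.

**Theorem 3.7.** *There is a deterministic algorithm that takes query access to a MILP $Q$ and a number $z\in\mathbb Q\cup\{-\infty\}$, and reports "$\mathrm{OPT}(Q)\le z$" only if this is true. If it is true, the algorithm reports it within*
$$2(4n+4)^{\log_2\kappa(Q)}$$
*queries, with polynomial work per query.*

*Proof.* Call a node *closed* if its LP value is at most $z$. Every extension of a closed node is closed. We define three procedures by recursion on $r\ge0$. The symbol $\bot$ stands for a contradiction. It counts as an extension of every node, and Probe and Advance return $\bot$ on input $\bot$.

- $\mathrm{Refute}_0(\rho)$ succeeds if $\rho$ is closed, and $\mathrm{Advance}_0(\rho)=\rho$.
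- $\mathrm{Probe}_r(\rho)$ runs $\mathrm{Refute}_r$ on $\rho$ and on each extension of $\rho$ by one assignment $x_i=a$. It returns $\bot$ if $\rho$ is refuted or if both values of some variable are refuted. Otherwise it returns $\rho$ together with $x_i=1-a$ for every refuted assignment $x_i=a$.
- $\mathrm{Advance}_{r+1}(\rho)=\mathrm{Advance}_r(\mathrm{Probe}_r(\mathrm{Advance}_r(\rho)))$.
- $\mathrm{Refute}_{r+1}(\rho)$ succeeds if $\mathrm{Probe}_r(\mathrm{Advance}_{r+1}(\rho))=\bot$.

The algorithm runs $\mathrm{Refute}_r$ on the root for $r=0,1,\dots$ until it succeeds.

Suppose a feasible solution of value greater than $z$ agrees with $\rho$. By induction on $r$, Refute fails on $\rho$, and the solution agrees with the outputs of Probe and Advance. Hence every report is correct.

Now suppose $\mathrm{OPT}(Q)\le z$, and fix a finished tree $\mathcal T$ with $\kappa(Q)$ nodes. All its leaves are closed. For a node $\alpha$ of $\mathcal T$, let $|\alpha|$ be the number of leaves in its subtree.

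**Claim 3.8.** *Let $\rho$ extend a node $\alpha$ of $\mathcal T$. For every $r\ge 0$:*

*(a) If $\beta$ is in the subtree of $\alpha$ and $|\alpha|-|\beta|<2^r$, then $\mathrm{Advance}_r(\rho)$ extends $\beta$.*

*(b) If $|\alpha|<2^{r+1}$ and $\rho\neq\bot$, then $\mathrm{Refute}_r(\rho)$ succeeds.*

*(c) If $\alpha$ has children $\alpha',\alpha''$ and $|\alpha''|<2^{r+1}$, then $\mathrm{Probe}_r(\rho)$ extends $\alpha'$.*

*Proof of Claim 3.8.* We first check that (b) implies (c) at the same level. If $\rho$ extends $\alpha'$, there is nothing to show. If it extends $\alpha''$, it is refuted and the output is $\bot$. Otherwise the branching variable of $\alpha$ is free in $\rho$, and the assignment leading to $\alpha''$ is refuted.

We prove (a) and (b) by induction. For $r=0$, the hypothesis of (a) forces $\beta=\alpha$, and that of (b) makes $\alpha$ a leaf.

For (a) at level $r+1$, let $\gamma$ be the last node on the path from $\alpha$ to $\beta$ with $|\alpha|-|\gamma|<2^r$. The first call to $\mathrm{Advance}_r$ returns an extension of $\gamma$. If $\gamma=\beta$, we are done. Otherwise let $\gamma'$ be the next node on the path. Its sibling has at most $|\alpha|-|\beta|<2^{r+1}$ leaves, so the probe returns an extension of $\gamma'$. Since $|\alpha|-|\gamma'|\ge2^r$, we have $|\gamma'|-|\beta|<2^r$. The second call therefore returns an extension of $\beta$.

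For (b) at level $r+1$, suppose $|\alpha|<2^{r+2}$. If $|\alpha|<2^{r+1}$, the probe returns $\bot$ by (b) at level $r$. Otherwise let $\beta$ be a deepest node in the subtree of $\alpha$ with $|\beta|\ge2^{r+1}$. Then $|\alpha|-|\beta|<2^{r+1}$, so $\mathrm{Advance}_{r+1}(\rho)$ extends $\beta$. Both children of $\beta$ have fewer than $2^{r+1}$ leaves. By (c), the output of the probe extends both of them, so it is $\bot$. ∎

By the claim, the algorithm stops at some $r\le\log_2\kappa(Q)$. The query counts of $\mathrm{Refute}_r$ and $\mathrm{Advance}_r$ are at most $t_r$ and $p_r$ respectively, where $t_0=1$, $p_0=0$, and
$$p_{r+1}=2p_r+(2n+1)t_r,\qquad t_{r+1}=p_{r+1}+(2n+1)t_r.$$
Since $p_r\le t_r$, we get $t_{r+1}\le(4n+4)t_r$. Summing over $r$ proves the theorem. ∎

With $z=-\infty$, this is an LP-oracle solver that makes $n^{(1+o(1))\log_2\kappa(Q)}$ queries on infeasible instances. It matches Theorem 3.2. It also shows that the exponent in Theorem 3.3 is optimal up to the factor $(\log\log(n\kappa))^2$.

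**Corollary 3.9.** *Given a MILP $Q$ and a bound $\kappa\ge\kappa(Q)$, one can compute $\mathrm{OPT}(Q)$ in time $(4n+4)^{\log_2\kappa}$ times a polynomial in the encoding length of $Q$.*

*Proof.* The procedure $\mathrm{Refute}_{\lfloor\log_2\kappa\rfloor}$ decides whether $\mathrm{OPT}(Q)\le z$. A finite optimum is a rational number of polynomial encoding length, so binary search followed by rational reconstruction recovers it. ∎

Under Assumption 3.1, Theorem 3.4 shows that this corollary cannot be strengthened to return an optimal solution.

## 4 Conclusions and open questions

The gap between constant and exponential tree size in [1] cannot be extended to all data-independent solvers, because an infeasible instance with a constant-size tree can be refuted in polynomial time. A quasi-polynomial gap does hold: unconditionally against LP-oracle solvers, and under exponential LWE against all exact solvers. One parameter of the linear rule already attains essentially the largest gap that any variable selection policy can have for this task.

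Our instances use continuous variables and coefficients with $O(n)$ bits. Our learners exploit the structure of their families, and we do not claim that the generic empirical risk minimization algorithm of [1] is efficient on them. It remains open whether the $\log\log$ factors in Theorem 3.3 can be removed, and whether similar gaps occur for pure binary programs with small coefficients.

## A Proofs from Section 3

### A.1 Steering the linear rule

Both lemmas use the same gadget. It has binary variables $y_0,\dots,y_d$ and continuous variables $f_i,u_i,r_{ij}\in[0,1]$ for $0\le i,j\le d$, subject to
$$f_i\ge|2y_i-1|,\qquad u_i\ge2y_i-1,\qquad r_{ij}\ge f_i,\qquad r_{ij}\ge f_j.\tag{1}$$
With $W=w([d])<1/3$, define
$$\Phi=\sum_i(1-Ww_i)f_i+\sum_iw_iu_i+\frac12\sum_{i,j}w_iw_jr_{ij}.$$
All coefficients are nonnegative, those of the $f_i$ are positive, and $\Phi<d+2$ on the unit box.

For a node $\rho$, let $F$ be the set of fixed indices and let $U\subseteq F$ be those fixed to 1. The *canonical point* of $\rho$ sets each free $y_i$ to $1/2$, sets $f$ and $u$ to the indicator vectors of $F$ and $U$, and sets $r_{ij}=\max\{f_i,f_j\}$. It minimizes all of $f,u,r$ simultaneously subject to (1) and $\rho$, so it minimizes $\Phi$. Every minimizer of $\Phi$ has $f_i=0$, and hence $y_i=1/2$, for each free $i$. At the canonical point, $\sum_{i,j}w_iw_jr_{ij}=W^2-(W-w(F))^2$. The minimum of $\Phi$ is therefore
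$$\ell(\rho)=|F|+w(U)-\tfrac12w(F)^2.$$

In a MILP that contains this gadget, call a free variable *regular* at $\rho$ if $\breve c=-\ell$ holds at $\rho$ and at both children obtained by branching on it.

**Claim A.1.** *The gains of a regular variable lie in $(0,5/4]$. Suppose $\mu\in I_S$ and $F\subsetneq S$, and let $i=\min(S\setminus F)$. If $y_i$ is regular, then its score is strictly higher than that of every other regular variable.*

*Proof.* A regular variable $y_j$ has gains
$$g^-=1-w(F)w_j-w_j^2/2,\qquad g^+=g^-+w_j.$$
This proves the first statement. With $R=1-\mu-w(F)$, the score of $y_j$ is
$$g^-+(1-\mu)w_j=1+\tfrac12R^2-\tfrac12(R-w_j)^2.$$
By the definition of $I_S$, we have $w_i\le R\le\sum_{l\ge i}4^{-l}=\frac43w_i$. So $|R-w_i|\le w_i/3$. Every other weight is at least $4w_i$ or at most $w_i/4$, and is therefore at distance at least $3w_i/4$ from $R$. ∎

*Proof of Lemma 3.5.* Choose $M\ge0$ such that $Gx\le g+M\mathbf 1$ on $[0,1]^d$. The MILP $Q(P)$ has additional continuous variables $x\in[0,1]^d$ and $\xi$. It maximizes $-\Phi$ subject to (1) and
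$$2y_i-1\le x_i\le2y_i\quad(i\in[d]),\qquad Gx+H\xi\le g+M(1-f_0)\mathbf 1.$$
The first group of constraints forces $x_i=y_i$ when $y_i\in\{0,1\}$, and imposes nothing when $y_i=1/2$.

If $y_0$ is free, the canonical point extends to a feasible LP solution by taking $x_i=y_i$ and $\xi=0$. If $y_0$ is fixed, then $f_0=1$, so feasibility requires a point of $P$ that agrees with $\rho$. Any such point extends the canonical point to a feasible LP solution. Thus $\breve c=-\ell$ at every feasible node, and parts 1 and 2 follow.

For part 3, we show by induction on depth that every unfathomed node has $F\subseteq S$. This holds at the root. At a node with $F\subseteq S$, the variable $y_0$ is free, so all other free variables are regular. By part 1, the two children of $y_0$ are either both infeasible or both feasible.

- If both are infeasible, then $y_0$ has score $B$. A regular gain is a difference of two values of $\Phi$ on the unit box, so it is at most $\|c\|_1<B$. Hence B&B branches on $y_0$ and fathoms both children.
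- If both are feasible, then $F\ne S$, because $S$ is a backdoor. All free variables are regular, and by Claim A.1, B&B branches on a variable of $S$.

The tree therefore has depth at most $|S|+1$. ∎

*Proof of Lemma 3.6.* Let $d=2n_0+1$ and $\Lambda=d+5$. Choose $M\ge 0$ such that $Gx\le g+M\mathbf 1$ on $[0,1]^{n_0}$. The MILP $Q'(K)$ has additional continuous variables $\tau,\varphi\in[0,1]$. It maximizes $-\Lambda\varphi$ subject to (1) and
$$\Lambda\varphi\ge\Phi,\qquad\varphi\ge\tau,\qquad\tau\ge f_0+f_d-1,\qquad\tau\ge f_0+u_i-1\quad(1\le i<d),$$
$$|y_i+y_{n_0+i}-1|\le1-\tau\quad(i\in[n_0]),\qquad G(y_1,\dots,y_{n_0})^\top\le g+M(1-\tau)\mathbf 1.$$
Every feasible solution has $f_0=f_d=\tau=\varphi=1$. It therefore has value $-\Lambda$, and part 1 holds.

Call a node *triggered* if it fixes $y_d$ or sets some $y_i$ with $1\le i<d$ to 1. Call it *terminal* if it is triggered and fixes $y_0$. A terminal node forces $\tau=1$, so its LP value is $-\Lambda$ or $-\infty$. At any other node, the canonical point is feasible with $\tau=0$ and $\varphi=\ell/\Lambda$, so the LP value is $-\ell>-(d+2)$. This exceeds the value of every feasible solution, so a nonterminal node is never fathomed.

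Given $x^*\in K$, let
$$S=\{i:x^*_i=0\}\cup\{n_0+i:x^*_i=1\}\cup\{d\},\qquad\mu=1-w(S).$$
At an untriggered node with $F\subsetneq S$, all free variables are regular. By Claim A.1, the tree contains a path of $n_0+1$ untriggered nodes that sets the variables of $S\setminus\{d\}$ to 0 in increasing order and then branches on $y_d$. Exactly $n_0+2$ triggered nodes hang off this path.

At each of these triggered nodes, both gains of $y_0$ exceed 3, while the other free variables are regular. So B&B branches on $y_0$, which creates $2(n_0+2)$ terminal nodes in total.

Consider the four terminal nodes below the branching on $y_d$. Their constraints force $y_i=x_i^*$ and $y_{n_0+i}=1-x_i^*$. Their LPs are feasible, and all of their solutions are feasible for $Q'(K)$.

The best-bound policy expands all the nonterminal nodes before any terminal node. So the incumbent has value $-\Lambda$ before a terminal node is selected. Each terminal node is then expanded at most once, with both children fathomed. The total number of nodes is at most
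$$(n_0+1)+7(n_0+2)=4n+7.\qquad∎$$

### A.2 LP-oracle solvers

*Proof of Theorem 3.2.* For a set $S\subseteq[d]$ of size $k$, define
$$P^0=\Big\{x\in[0,1]^d:\sum_{i=1}^d|2x_i-1|\le D\Big\},\qquad P^S=\Big\{x\in P^0:\sum_{i\in S}|2x_i-1|\le k-1\Big\}.$$
Both have linear descriptions with $d$ auxiliary variables. Let $Q^0_j$ and $Q^S_j$ be $Q(P^0)$ and $Q(P^S)$ with the constant $j$ added to the objective, by means of a continuous variable fixed at $j$. This changes no finite gain. All of these MILPs are infeasible, since $D<d$. The distribution $\mathcal D_S$ is uniform on $\{Q_j^S:j\in S\}$.

*Learning.* The root of $Q^S_j$ has LP value $j$. After $\lceil k\ln(k/\delta)\rceil$ samples, the learner has seen every element of $S$ with probability at least $1-\delta$. It returns $1-w(S)$. Since $S$ is a backdoor of $P^S$, Lemma 3.5 gives part 1.

*Lower bound.* Let $T=\lfloor\frac12(d/D)^{k-1}\rfloor$, and note that $T\le d^k\le2^D$.

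**Claim A.2.** *An LP-oracle solver never halts on $Q_j^0$ within $T$ queries.*

*Proof.* Suppose some run does halt, necessarily with output $-\infty$. Each infeasible query fixes more than $D$ variables, so it agrees with less than a $2^{-D}$ fraction of $\{0,1\}^n$. Hence some $y^*\in\{0,1\}^n$ agrees with no infeasible query of the run.

Let $Z$ be the polytope of pairs $(y,\text{objective value})$ attained in the relaxation of $Q^0_j$. Choose a rational $\omega$ below all objective values in $Z$. Consider the MILP that maximizes the last coordinate over $\operatorname{conv}(Z\cup\{(y^*,\omega)\})$, with $y$ binary. It is feasible.

A node specifies a face of the cube. Its LP region in the new MILP is therefore the convex hull of its region in $Z$ and, if $y^*$ agrees with the node, the point $(y^*,\omega)$. So the infeasible queries of the run remain infeasible, and the feasible ones keep their optimal solutions. The same run then declares a feasible MILP infeasible, a contradiction. ∎

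Draw $S$ uniformly and then $j$ uniformly from $S$. Condition on $j$ and on the solver's random bits. This determines the first $T$ queries that the solver makes on $Q_j^0$. The set $S\setminus\{j\}$ is still a uniform $(k-1)$-subset of $[d]\setminus\{j\}$.

By Lemma 3.5, a query is answered differently on $Q^S_j$ only if it fixes at most $D$ of the variables $y_1,\dots,y_d$, including all of those in $S$. For each query, this has probability at most
$$\binom{D-1}{k-1}\Big/\binom{d-1}{k-1}\le(D/d)^{k-1}.$$
So with probability at least $1/2$ all $T$ answers coincide, and by Claim A.2 the solver has not halted. Averaging over $S$ proves part 2.

Finally, if $k\to\infty$ and $k=n^{o(1)}$, then $D=n^{o(1)}$ and $k-1=(1-o(1))\log_2\kappa$. ∎

### A.3 Unrestricted solvers

Let $E=N^2$, and take $N$ large enough that $(m+1)E<\lfloor q/2\rfloor$. Write $A=(a_0,\dots,a_m)$ and $b=(b_0,\dots,b_m)$, with all residues represented in $\{0,\dots,q-1\}$. The pair $(A,b)$ is *close* if the system
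$$|a_i\cdot s-qt_i-b_i|\le E\qquad(0\le i\le m)\tag{2}$$
has an integer solution $(s,t)$. A *key* for $(A,b)$ is a vector $v\in\{0,1\}^m$ with
$$a_0\equiv\sum_{i=1}^mv_ia_i,\qquad b_0\equiv\sum_{i=1}^mv_ib_i+\lfloor q/2\rfloor\pmod q.\tag{3}$$
Given a key, define
$$h=\frac1q\Big(\sum_{i=1}^mv_ia_i-a_0\Big)\in\{0,\dots,m-1\}^N,\qquad\psi(s,t)=h\cdot s-\sum_{i=1}^mv_it_i+t_0.$$
Both depend only on $A$ and $v$.

**Claim A.3.** *If $v$ is a key for $(A,b)$, then $\psi(s,t)\notin\mathbb Z$ for every real solution of (2). In particular, a pair that has a key is not close.*

*Proof.* Let $\varepsilon_i=a_i\cdot s-qt_i-b_i$. Then
$$\sum_{i=1}^mv_i\varepsilon_i-\varepsilon_0=q\,\psi(s,t)+b_0-\sum_{i=1}^mv_ib_i.$$
The left side has absolute value at most $(m+1)E<\lfloor q/2\rfloor$. If $\psi(s,t)$ were an integer, the right side would be congruent to $\lfloor q/2\rfloor$ modulo $q$. Its absolute value would then be at least $\lfloor q/2\rfloor$. ∎

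The members of both remaining families are indexed by pairs $(A,v)$ that satisfy the first congruence in (3). In a uniformly random member, $v$ and $a_1,\dots,a_m$ are independent and uniform. A *planted vector* for $(A,v)$ has uniform $b_1,\dots,b_m$, with $b_0$ determined by the second congruence.

**Claim A.4.** *From $m+\lceil\log_2(1/\delta)\rceil$ independent planted vectors, $v$ can be recovered in polynomial time with probability at least $1-\delta$.*

*Proof.* Each planted vector gives a linear equation for $v$ over $\mathbb Z_q$ with uniform coefficients. By a union bound over nonzero kernel vectors, $r$ such equations fail to determine $v$ with probability at most $q^{m-r}$. When they do determine $v$, Gaussian elimination finds it. ∎

**Claim A.5.** *Suppose Assumption 3.1 holds. Let $\mathcal A(A,b,b^1,\dots,b^N)$ be a randomized algorithm that runs in time $2^{3c_0N/4}$ and never accepts when $(A,b)$ is close. If $(A,v)$ is a random member and $b,b^1,\dots,b^N$ are independent planted vectors, then $\mathcal A$ accepts with probability $o(1)$.*

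*Proof.* We use the following case of the leftover hash lemma [16]. If $q$ is prime, $X$ is uniform in $\mathbb Z_q^{r\times m}$, and $v$ is independently uniform in $\{0,1\}^m$, then $(X,Xv)$ is within statistical distance $\frac12\sqrt{q^r/2^m}$ of uniform.

Apply this with $r=2N+1$, taking the $i$th column of $X$ to be $(a_i,b_i,b_i^1,\dots,b_i^N)$. The input of $\mathcal A$ is $(X,Xv)$ up to a fixed shift. Since $2^m\ge q^{3N}$, this input is within distance $q^{-(N-1)/2}=o(1)$ of uniform.

Now, given a challenge $(A,b)$, run $\mathcal A$ with uniform $b^1,\dots,b^N$. On a uniform challenge, the acceptance probability is within $o(1)$ of the one in the claim. On an LWE challenge, all errors have absolute value at most $E$ with probability $1-o(1)$. In that case the pair is close and $\mathcal A$ rejects. By Assumption 3.1, the two acceptance probabilities differ by $o(1)$. ∎

*Proof of Theorem 3.3.*

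*Construction.* Call the following linear forms in $(s,t)$ *atoms*:
$$2^js_l\quad(l\in[N],\ 0\le j<\lceil\log_2m\rceil),\qquad-t_i\quad(i\in[m]),\qquad t_0.$$
There are $L=\Theta(N\log N)$ atoms. Writing the entries of $h$ in binary shows that $\psi$ is the sum of a set $J^*$ of atoms, which is determined by $(A,v)$.

Fix a partition of the atoms into $k$ blocks whose sizes differ by at most one. Let $p=\lceil\log_2(Lmq)\rceil+2=\Theta(\log N)$. For every nonempty subset $J$ of every block, introduce variables $x_{J,0},\dots,x_{J,p-1}\in[0,1]$ and the equation
$$\sum_{\phi\in J}\phi(s,t)=\sum_{j=0}^{p-1}2^jx_{J,j}-2^{p-1}.\tag{4}$$
Let $P_{A,b}$ be the set of $x$ for which (2) and (4) have a real solution $(s,t)$.

The distribution $\mathcal D_{A,v}$ draws a planted vector $b$ and outputs $Q(P_{A,b})$. We use one constant $M$ that is large enough for all $b$. Then $b$ appears only in right-hand sides, which proves part 1. The number $n$ of binary variables satisfies
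$$2^{\lceil L/k\rceil}\le n\le kp\,2^{\lceil L/k\rceil}.$$
Thus $\log n=\Theta((N/k)\log N)$, and the encoding length is $\mathrm{poly}(n)$. We set $\kappa=2^{kp+2}$.

*Learning.* Let $S$ consist of the variables $x_{J,j}$ for which $J$ is a nonempty intersection of $J^*$ with a block. Then $|S|\le kp$, and $S$ does not depend on $b$. If all variables in $S$ are binary, then summing the corresponding equations (4) shows that $\psi(s,t)$ is an integer. By Claim A.3, $S$ is therefore a backdoor of $P_{A,b}$ for every planted $b$.

By Lemma 3.5, every instance in the support is infeasible and has a tree with fewer than $\kappa$ nodes at $\mu=1-w(S)$. The learner reads $A$ and the planted vectors from its samples, recovers $v$ by Claim A.4, and computes $S$. This proves part 2.

*Lower bound.* Suppose $(A,b)$ is close. Then (2) has an integer solution with $0\le s_l<q$, and hence with $|t_i|\le Nq$. Every atom has absolute value at most $mq$ at this solution. So each left side of (4) is an integer of absolute value less than $2^{p-1}$. It follows that $P_{A,b}$ contains a binary point and $Q(P_{A,b})$ is feasible.

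Given an exact solver, define $\mathcal A$ as follows. It runs the solver for $2^{c_0N/2}$ steps on $Q(P_{A,b})$, with samples $Q(P_{A,b^1}),\dots,Q(P_{A,b^N})$, and accepts if the output is $-\infty$. By exactness, $\mathcal A$ never accepts a close pair. Since $k\ge\log^2N$, building the instances takes time $2^{o(N)}$.

Claim A.5 now shows that the solver halts in time with probability $o(1)$ on average over the members. Markov's inequality gives the statement for all but an $o(1)$ fraction of them.

*Parameters.* We have $\log n\cdot\log\kappa=\Theta(N\log^2N)$ and $\log\log(n\kappa)=\Theta(\log N)$. This gives the stated form of $2^{c_0N/2}$ and completes part 3.

Finally, take $k=\lfloor\sqrt{L/(p+2)}\rfloor=\Theta(\sqrt N)$. Then $kp+2\le k(p+2)\le L/k$, so $\kappa\le n$. Also $\log n=\Theta(\sqrt N\log N)$, so $N=\Theta(\log^2n/(\log\log n)^2)$. ∎

*Proof of Theorem 3.4.* For an integer $\beta$, let $K_{A,b,\beta}$ be the set of solutions $(v',h')$ of the integer equations
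$$\sum_{i=1}^mv_i'a_i-qh'=a_0,\qquad\sum_{i=1}^mv_i'b_i=\beta.$$
Here $v'\in\{0,1\}^m$, and each entry of $h'$ is a nonnegative integer written with $\lceil\log_2m\rceil$ binary variables. Thus $n_0=\Theta(N\log N)$. The member $(A,v)$ draws a planted vector $b$ and outputs $Q'(K_{A,b,\beta})$ with $\beta=\sum_iv_ib_i$.

The point $(v,h)$ lies in every set $K_{A,b,\beta}$ that arises in this way. Each sample determines $A$ and its planted vector. So the learner can recover $v$ by Claim A.4, compute $h$, and apply Lemma 3.6. This proves part 1.

For part 2, define $\mathcal A$ on input $(A,b)$ as follows. It considers each of the $m$ integers $\beta\in[0,mq)$ with $\beta\equiv b_0-\lfloor q/2\rfloor\pmod q$, and runs the given algorithm on $Q'(K_{A,b,\beta})$ for $2^{c_0N/2}$ steps. It accepts if some output has $(y_1,\dots,y_{n_0})\in K_{A,b,\beta}$.

Such an output contains a key for $(A,b)$. So by Claim A.3, $\mathcal A$ never accepts a close pair. When $b$ is planted, one of the runs is on an instance drawn from the member's distribution. By Lemma 3.6, $\mathcal A$ accepts if that run finds a feasible solution. Claim A.5 and Markov's inequality complete the proof. ∎
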